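# The Dimension Dependence of Stochastic Proximal Methods for $\ell_1$-Regularized Optimization over the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian stochastic proximal gradient methods find an $\epsilon$-stationary point over the Stiefel manifold with $O(\epsilon^{-3})$ incremental first-order oracle (IFO) calls. For online sparse PCA, their main application, the constant in this bound is polynomial in the dimension $d$. We ask how much of this dependence is necessary. Assuming only entrywise second-moment bounds on the noise, we show that $O(\epsilon^{-3}+\epsilon^{-1}\log d)$ calls suffice for every smooth loss with a fixed $\ell_1$ penalty. Among methods that do not substantially increase the objective, the second term is necessary once $d\ge\mathrm{poly}(1/\epsilon)$, and the whole bound is optimal once $\log d\ge1/\epsilon$. Sparse PCA with one component is strictly easier: its complexity is $\Theta(\epsilon^{-2}+\log d)$, attained in one pass with memory linear in $d$. No eigengap or sparsity of the covariance is assumed. The reason is that the $\ell_1$-penalized Rayleigh quotient has no long flat valleys.

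**Keywords:** Riemannian Optimization, SPIDER, Screening, Oracle Complexity, Online Sparse PCA

## 1. Introduction

We study the following online problem over $\mathcal M=\mathrm{St}(d,r)=\{X\in\mathbb R^{d\times r}:X^\top X=I_r\}$:
$$\min_{X\in\mathcal M}\ F(X):=f(X)+\mu\|X\|_1,\qquad f(X)=\mathbb E_\pi[f(X;\pi)].\tag{1}$$
Here $f(\cdot;\pi)$ is smooth, $\mu>0$ and $\|X\|_1=\sum_{ij}|X_{ij}|$. The leading example is online sparse PCA. After dropping a term of the reconstruction loss that does not depend on $X$, it is given by
$$f(X;Z)=-\|Z^\top X\|^2,\qquad f(X)=-\mathrm{tr}(X^\top\Sigma X),\qquad\Sigma=\mathbb E[ZZ^\top].\tag{2}$$

Wang, Ma and Xue (2022) introduced R-ProxSGD and R-ProxSPB for such problems, with IFO complexities $O(\epsilon^{-4})$ and $O(\epsilon^{-3})$. Their constants involve the Lipschitz constant of the regularizer and the total variance of a stochastic gradient. The former is $\mu\sqrt{dr}$. The latter has order $dr$ already when $Z$ is uniform on $\{\pm1/2\}^d$. The guarantees therefore start only after more than $d$ samples, although sparse PCA is meant for the opposite regime. This raises a question: *how does the complexity of (1) and (2) really depend on $d$?*

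### 1.1 Related Works

R-ProxSPB combines the tangent-space proximal step of ManPG (Chen et al., 2020) with the SARAH/SPIDER estimator (Nguyen et al., 2017; Fang et al., 2018; Wang et al., 2019). Later smoothing, augmented Lagrangian and inexact methods simplify the subproblem; see Deng et al. (2025) and the comparison in Zhang (2026, Table 1). The best online rate in this line remains $O(\epsilon^{-3})$, again with dimension-dependent constants.

Over convex sets, Xie et al. (2024) obtain $O(\epsilon^{-10/3}\log^{2/3}d)$ under sub-Gaussian noise. Xie et al. (2025) develop this approach further and add lower bounds. They measure stationarity in the $\ell_\infty$ norm, and conversion to the Euclidean norm costs a power of $d$. Arjevani et al. (2023) prove an $\Omega(\epsilon^{-3})$ bound for smooth unconstrained problems. Their dense instances do not directly apply under a fixed $\ell_1$ penalty.

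Statistical results for sparse PCA concern recovery of a sparse eigenvector under an eigengap. Existing streaming methods need a good initialization, a spiked model or a bound on the effective rank (Yang and Xu, 2015; Kumar and Sarkar, 2024). When the data can be stored, uniform estimation of the gradient leads to sample sizes of order $\epsilon^{-2}\log d$; see Mei et al. (2018) for this approach.

Discarding coordinates with small gradients is the idea behind screening rules (El Ghaoui et al., 2012; Tibshirani et al., 2012). Liang and Poon (2021) apply them to convex online regression. Xiao and Zhang (2013) control the sparsity of proximal iterates for the Lasso under restricted eigenvalue conditions.

| Result | Problem | IFO complexity |
|---|---|---|
| R-ProxSGD | (1) | $\mathrm{poly}(d)\,\epsilon^{-4}$ |
| R-ProxSPB; Deng et al. (2025) | (1) | $\mathrm{poly}(d)\,\epsilon^{-3}$ |
| **Theorem 1** | (1) | $O(\epsilon^{-3}+\epsilon^{-1}\log d)$ |
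| **Theorem 3** | (1) | $\Omega(\min\{\epsilon^{-1},\log d\}(\epsilon^{-2}+\log d))$ |
| **Theorems 2 and 4** | (2), $r=1$ | $\Theta(\epsilon^{-2}+\log d)$ |

*Table 1: Dependence on $\epsilon$ and $d$ when each gradient entry has noise of constant size.*

### 1.2 Our Contributions

(i) We add a screening step to R-ProxSPB and show that $d$ disappears from the leading term of the complexity. The proof rests on two facts: the tangent-space proximal step keeps the iterates sparse, and the polar retraction changes the $\ell_1$ norm by a dimension-free amount.

(ii) We prove a lower bound for all randomized algorithms and every $r$. It embeds a noisy search on a binary tree into (1), as a branching valley of slope $\Theta(\epsilon)$.

(iii) We show that such valleys cannot occur in (2) when $r=1$, whatever $\Sigma$ is. This gives the optimal complexity $\Theta(\epsilon^{-2}+\log d)$.

**Organization.** Section 2 gives the assumptions, Section 3 the algorithms and Section 4 the lower bounds. Section 5 concludes. All proofs are in the appendix.

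## 2. Preliminaries

We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\mathcal B=\{X:\|X\|_{\rm op}\le1\}$. The map $P_W$ sets the rows outside $W\subset\{1,\dots,d\}$ to zero. The tangent space is $\mathrm T_X\mathcal M=\{\zeta:X^\top\zeta+\zeta^\top X=0\}$. We use the polar retraction $\mathrm{Retr}_X(\zeta)=(X+\zeta)(I+\zeta^\top\zeta)^{-1/2}$.

**Assumption 1.** The noise $U(X)=\nabla f(X;\pi)-\nabla f(X)$ has mean zero. For all $X,X'\in\mathcal B$ and all entries $(i,j)$:

1. $\|\nabla f(X)\|\le G$ and $\|\nabla f(X)-\nabla f(X')\|\le L\|X-X'\|$;
2. $\mathbb E\,U_{ij}(X)^2\le\sigma^2$ and $\mathbb E(U_{ij}(X)-U_{ij}(X'))^2\le\sigma^2\|X-X'\|^2$.

The initial point $X_0\in\mathcal M$ has at most $k_0$ nonzero rows.

For (2) we assume only that
$$\mathbb E(u^\top Z)^4\le1\quad\text{for every unit vector }u.\tag{3}$$
By the Cauchy–Schwarz inequality, conditions 1 and 2 then hold with $G=2\sqrt r$ and $L=\sigma=2$.

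Throughout, we fix
$$\Delta=\mu\|X_0\|_1+2\sqrt rG,\qquad0<\gamma\le\frac1{L+4\sqrt r\Delta},\qquad\rho=\min\Big\{1,\frac\mu{4L}\Big\},\qquad K=k_0+\frac7{\gamma^2\mu^2}.\tag{4}$$
Since $\|X_0\|_1\le r\sqrt{k_0}$, these quantities can be bounded independently of $d$. The proximal step is
$$\zeta(X,V)=\operatorname*{argmin}_{\zeta\in\mathrm T_X\mathcal M}\ \langle V,\zeta\rangle+\frac1{2\gamma}\|\zeta\|^2+\mu\|X+\zeta\|_1.\tag{5}$$

**Definition 1.** Let $0<\tau\le\Delta$. A point $X\in\mathcal M$ is an *$(\epsilon,\tau)$-solution* if
$$\|\zeta(X,\nabla f(X))\|\le\gamma\epsilon\qquad\text{and}\qquad F(X)\le F(X_0)+\tau.$$

**Remark 1.** Wang, Ma and Xue measure stationarity by $\|X-\mathrm{Retr}_X(\zeta)\|/\gamma$. For small $\epsilon$, the two measures agree up to a factor of 2 by Lemma 1(e). The second condition excludes irrelevant stationary points. For example, when $f=0$ and $r=1$, every unit vector whose nonzero entries have equal magnitude is stationary, including the maximizers of $F$. We regard $\tau$ as a small constant.

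**Definition 2.** Let $\pi_1,\pi_2,\dots$ be independent samples. An IFO call takes $X\in\mathcal B$ and an index $i$, and returns $f(X;\pi_i)$ and $\nabla f(X;\pi_i)$. Indices may be reused.

## 3. Screened Riemannian Stochastic Methods

### 3.1 The Main Framework

A rough estimate of the gradient suffices to decide which rows can become nonzero. An accurate estimate is needed only on those rows. The following procedure makes the decision.

**Screen$(X,\beta)$.** Compute $\lceil8\log(dr/\beta)\rceil$ independent mini-batch gradients at $X$, each with batch size $\lceil64\sigma^2/\mu^2\rceil$. Flag an entry if its magnitude is at least $\mu/2$ in at least half of them. Return the set $W$ of rows that are nonzero in $X$ or contain a flagged entry. If $|W|>K$, the calling algorithm aborts and returns $X_0$.

The procedure needs one running sum and one counter per entry.

### 3.2 S-ProxSPB: Screened Riemannian Proximal SpiderBoost Algorithm

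Each epoch screens once and then runs the SARAH recursion on the selected rows. The epoch ends before the screening can become invalid. Gradients are Euclidean, so no vector transport is needed. We write $\nabla f_{\mathcal S}$ for the average gradient over a fresh batch $\mathcal S$.

> **Algorithm 1 (S-ProxSPB).** Set $X=X_0$ and draw $\nu$ uniformly from $\{1,\dots,J\}$. For $j=1,\dots,J$:
>
> 1. Set $W=\mathrm{Screen}(X,1/(40J))$ and $X^0=X$.
> 2. For $t=0,\dots,q-1$:
>    - If $t=0$, set $V_0=P_W\nabla f_{\mathcal S}(X^0)$ with $|\mathcal S|=s$.
>    - If $t>0$, set $V_t=V_{t-1}+P_W(\nabla f_{\mathcal S}(X^t)-\nabla f_{\mathcal S}(X^{t-1}))$ with $|\mathcal S|=b$.
>    - Set $\zeta_t=\zeta(X^t,V_t)$ and $X=X^{t+1}=\mathrm{Retr}_{X^t}(\zeta_t)$.
>    - If $\sum_{i\le t}\|\zeta_i\|^2>\rho^2/q$, end the epoch.
>
> **Output:** the iterate $X^t$ of epoch $\nu$ with the smallest $\|\zeta_t\|$.

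**Theorem 1.** *Let Assumption 1 hold and $0<\epsilon\le\min\{\Delta,\rho/\gamma\}$. Set*
$$q=\Big\lceil\frac{2\rho}{\gamma\epsilon}\Big\rceil,\quad J=\Big\lceil\frac{320\gamma\Delta q}{\rho^2}\Big\rceil,\quad v=\frac{\tau}{40\gamma qJ},\quad s=\Big\lceil\frac{8rK\sigma^2}{v}\Big\rceil,\quad b=\Big\lceil\frac sq\Big\rceil.$$
*Then Algorithm 1 returns an $(\epsilon,\tau)$-solution with probability at least $9/10$. It solves $O(\Delta/(\gamma\epsilon^2))$ subproblems (5). Up to an absolute constant, its number of IFO calls is at most*
$$\frac{rK\sigma^2\Delta^2}{\rho\tau\epsilon^3}+\frac{\Delta}{\gamma\epsilon^2}+\frac{\Delta}{\rho\epsilon}\Big(1+\frac{\sigma^2}{\mu^2}\Big)\log(drJ).$$
*In particular, it is $O(\epsilon^{-3}+\epsilon^{-1}\log d)$.*

**Remark 2.** The dependence on all remaining parameters is polynomial. The algorithm makes one pass and stores $O(dr)$ numbers. Under (3), it applies to online sparse PCA with any $r$.

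### 3.3 S-SPCA: An Optimal Algorithm for One Sparse Component

Now consider (2) with $r=1$. For a symmetric matrix $A$, let $H_A(x)=-x^\top Ax+\mu\|x\|_1$. Let $\mathbb S^W$ be the set of unit vectors supported on $W$. Let $\widehat\Sigma_W(n)$ be the average of $Z_WZ_W^\top$ over $n$ fresh samples. It costs $n|W|$ IFO calls at coordinate vectors. Set
$$\omega=\rho\,3^{-K-1},\quad\eta=\min\Big\{\frac{\mu\omega^5}{192},\tau,1\Big\},\quad J=\Big\lfloor\frac{4\Delta}\eta\Big\rfloor+1,\quad a=\min\Big\{\frac\eta8,\frac\epsilon2\Big\}.$$

> **Algorithm 2 (S-SPCA).** Set $x=X_0$. Repeat at most $J$ times:
>
> 1. Set $W=\mathrm{Screen}(x,1/(40J))$ and $A=\widehat\Sigma_W(\lceil2560JK^2/\eta^2\rceil)$.
> 2. Let $x'$ minimize $H_A$ on $\mathbb S^W$.
> 3. If $H_A(x')\le H_A(x)-\eta/2$, set $x=x'$. Otherwise leave the loop.
>
> Set $A'=\widehat\Sigma_W(\lceil40K^2/a^2\rceil)$.
>
> **Output:** a minimizer of $H_{A'}$ over the connected component of $x$ in $\{u\in\mathbb S^W:H_{A'}(u)\le H_{A'}(x)\}$.

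**Theorem 2.** *Let $r=1$ and $d\ge2$, and let (3) hold. Algorithm 2 returns an $(\epsilon,\tau)$-solution with probability at least $9/10$. It makes at most*
$$160K^3\epsilon^{-2}+C_*\log d$$
*IFO calls, where $C_*$ depends only on $\mu,\gamma,k_0,\tau$. It makes one pass and keeps $O(d+K^2)$ statistics of the data.*

**Remark 3.** The loop does not depend on $\epsilon$. Thus $O(\log d)$ samples select at most $K$ coordinates that suffice for *every* accuracy. The constant $C_*$ is exponential in $K$. The minimizations are nonconvex semialgebraic problems in at most $K$ variables. They use no oracle calls and, like (5), are assumed to be solved exactly.

## 4. Lower Bounds

**Theorem 3.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $r\ge1$, $\mu=1$, $L=\sigma=C_0$, $G=C_0\sqrt r$ and $k_0=r+1$. Let $\epsilon,\tau\le c_0$ and $d\ge\max\{2r,\epsilon^{-64}\}$. Then there is an $X_0$ such that, for any $\gamma$ in (4), every randomized algorithm that returns an $(\epsilon,\tau)$-solution with probability at least $2/3$ on all instances satisfying Assumption 1 needs at least*
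$$c_0\min\{\epsilon^{-1},\log d\}\,(\epsilon^{-2}+\log d)$$
*IFO calls in the worst case.*

This is always at least $c_0\epsilon^{-1}\log d$. For $\log d\ge1/\epsilon$ it matches Theorem 1.

**Theorem 4.** *Consider (2) under (3), with $r=1$, $d\ge3$, $X_0=e_1$, $\mu,\tau\le10^{-2}$ and $\epsilon\le10^{-3}$. Finding an $(\epsilon,\tau)$-solution with probability at least $2/3$ requires $\Omega(\epsilon^{-2}+\log d)$ samples, even if they are Gaussian and fully observed.*

## 5. Conclusion

A fixed $\ell_1$ penalty reduces the dimension dependence of online optimization over the Stiefel manifold to an additive logarithmic term. This term is $\epsilon^{-1}\log d$ for general losses and $\log d$ for one sparse principal component.

Three questions remain open. Theorems 1 and 3 leave a gap when $\log d\ll1/\epsilon$. We do not know whether $C_*$ can be made polynomial. We also do not know whether Theorem 2 extends to $r\ge2$.

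## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- S. Chen, S. Ma, A. M.-C. So and T. Zhang. Proximal gradient method for nonsmooth optimization over the Stiefel manifold. *SIAM J. Optim.*, 2020.
- K. Deng, Z. Peng and W. Wu. Single-loop $O(\epsilon^{-3})$ stochastic smoothing algorithms for nonsmooth Riemannian optimization. Preprint, 2025.
- I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 1974.
- L. El Ghaoui, V. Viallon and T. Rabbani. Safe feature elimination in sparse supervised learning. *Pacific J. Optim.*, 2012.
- C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- S. Kumar and P. Sarkar. Oja's algorithm for streaming sparse PCA. arXiv:2402.07240, 2024.
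- J. Liang and C. Poon. Variable screening for sparse online regression. arXiv:2101.06982, 2021.
- J. M. Martínez. Local minimizers of quadratic functions on Euclidean balls and spheres. *SIAM J. Optim.*, 1994.
- S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.*, 2018.
- T. Motzkin and E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.
- L. Nguyen, J. Liu, K. Scheinberg and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
- R. Tibshirani et al. Strong rules for discarding predictors in lasso-type problems. *J. R. Stat. Soc. B*, 2012.
- S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.
- B. Wang, S. Ma and L. Xue. Riemannian stochastic proximal gradient methods for nonsmooth optimization over the Stiefel manifold. *JMLR*, 2022. arXiv:2005.01209.
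- Z. Wang, K. Ji, Y. Zhou, Y. Liang and V. Tarokh. SpiderBoost and momentum: Faster stochastic variance reduction algorithms. *NeurIPS*, 2019.
- L. Xiao and T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.*, 2013.
- Y. Xie, J. Bi and H. Liu. Stochastic first-order methods with non-smooth and non-Euclidean proximal terms for nonconvex high-dimensional stochastic optimization. arXiv:2406.19475, 2024.
- Y. Xie, J. Bi and H. Liu. On tackling high-dimensional nonconvex stochastic optimization via stochastic first-order methods with non-smooth proximal terms and variance reduction. arXiv:2509.13992, 2025.
- W. Yang and H. Xu. Streaming sparse principal component analysis. *ICML*, 2015.
- N. Zhang. An inexact Riemannian proximal momentum variance-reduced method: Complexity bounds and KL sequential convergence. arXiv:2608.16355, 2026.

## Appendix A. Auxiliary Lemmas

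Since $\mathcal M$ has diameter $2\sqrt r$, the definitions in (4) give
$$F(X_0)-\min_{\mathcal M}F\le\Delta,\qquad F(X)\le F(X_0)+\Delta\ \Rightarrow\ \mu\|X\|_1\le2\Delta,\qquad\gamma\sqrt r\Delta\le\tfrac14,\qquad\gamma G\le\tfrac18.\tag{6}$$

Parts (a) and (b) of the next lemma are standard (Chen et al., 2020; Wang, Ma and Xue, 2022).

**Lemma 1.** *Let $X\in\mathcal M$, $\zeta=\zeta(X,V)$, $Y=X+\zeta$ and $X^+=\mathrm{Retr}_X(\zeta)$.*

*(a) Among tangent vectors, $\zeta$ is characterized by $V+\zeta/\gamma+\mu S=X\Lambda$ for some $S\in\partial\|Y\|_1$ and symmetric $\Lambda$.*

*(b) $\langle V,\zeta\rangle+\|\zeta\|^2/\gamma+\mu\|Y\|_1\le\mu\|X\|_1$. Moreover, $\zeta(X,\cdot)$ is $\gamma$-Lipschitz.*

*(c) Suppose $X=P_WX$ and $|V_{ij}|\le\mu$ for all $i\notin W$. Then $\zeta=P_W\zeta=\zeta(X,P_WV)$.*

*(d) The number $k$ of nonzero rows of $X^+$ satisfies $\mu\sqrt k\le\|V\|+\|\zeta\|/\gamma+\sqrt r\mu\|X\|_1$.*

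*(e) $\|X^+-X\|\le\|\zeta\|$, $\|X^+-Y\|\le\frac12\|\zeta\|^2$ and $\|X^+\|_1\le(1+\frac{\sqrt r}2\|\zeta\|^2)\|Y\|_1$. If $\|X^+-X\|\le\frac12$, then $\|\zeta\|\le2\|X^+-X\|$.*

*Proof.* Part (a) is the optimality condition of the convex problem (5). For (b), take the inner product of (a) with $\zeta$ and use $\langle S,\zeta\rangle\ge\|Y\|_1-\|X\|_1$. The Lipschitz bound follows by subtracting two copies of (a) and using monotonicity of the subdifferential.

For (c), solve (5) on the rows in $W$ and extend the solution by zero. Condition (a) then holds with $S_{ij}=-V_{ij}/\mu$ outside $W$. The same argument applies to $P_WV$.

For (d), note that $X^+$ and $Y$ have the same nonzero rows, so $\|S\|\ge\sqrt k$. By (a),
$$\mu S=\mu XX^\top S-(I-XX^\top)(V+\zeta/\gamma).$$
Each entry in row $a$ of $X^\top S$ is bounded by the $\ell_1$ norm of column $a$ of $X$. Hence $\|X^\top S\|\le\sqrt r\|X\|_1$, and (d) follows.

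For (e), put $P=(I+\zeta^\top\zeta)^{1/2}$ and let $s_i$ be the singular values of $\zeta$. Since $X^\top\zeta$ is skew, $\mathrm{tr}(X^\top X^+)=\mathrm{tr}P^{-1}$. Therefore
$$\|X^+-X\|^2=\sum_i2\big(1-(1+s_i^2)^{-1/2}\big).$$
Each summand is at most $s_i^2$. If it is at most $1/4$, then $s_i\le1$ and the summand is at least $s_i^2/2$. This proves the first and last claims.

Next, $\|X^+-Y\|=\|I-P\|\le\|\zeta\|^2/2$. Finally, $X^+=Y+Y(P^{-1}-I)$, and each row of $P^{-1}-I$ has $\ell_1$ norm at most $\sqrt r\|\zeta\|^2/2$. ∎

**Lemma 2.** *With probability at least $1-\beta$, the set $W$ computed by Screen$(X,\beta)$ has two properties:*

*(i) it contains at most $1/(4\gamma^2\mu^2)$ rows that are zero in $X$;*

*(ii) $|\nabla_{ij}f(X')|\le\mu$ whenever $i\notin W$, $X'\in\mathcal B$ and $\|X'-X\|\le\rho$.*

*Proof.* By Chebyshev's inequality, a batch misestimates a given entry by more than $\mu/4$ with probability at most $1/4$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ every entry is estimated within $\mu/4$ by more than half of the batches.

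Flagged entries of $\nabla f(X)$ then have magnitude at least $\mu/4$. There are at most $16G^2/\mu^2\le1/(4\gamma^2\mu^2)$ of them. Unflagged entries have magnitude at most $3\mu/4$, and $L\rho\le\mu/4$. ∎

## Appendix B. Necessary Lemma for Proving Theorem 1

**Lemma 3.** *Let $X=P_WX\in\mathcal M$ satisfy $F(X)\le F(X_0)+\Delta$. Let $V=P_W\nabla f(X)+e$, where $e=P_We$ and $\gamma\|e\|^2\le\Delta$. Then $X^+$ has at most $25/(4\gamma^2\mu^2)$ nonzero rows, all in $W$, and*
$$F(X^+)\le F(X)-\frac{\|\zeta\|^2}{4\gamma}+\gamma\|e\|^2.$$

*Proof.* By (6), we have $\mu\|X\|_1\le2\Delta$, $\gamma\|V\|\le5/8$ and $\gamma\|V\|^2\le2\gamma G^2+2\Delta\le4\Delta$. Lemma 1(b) therefore gives
$$\mu\|Y\|_1\le2\Delta+\frac{\gamma\|V\|^2}4\le3\Delta,\qquad\|\zeta\|\le\gamma\|V\|+\sqrt{2\gamma\Delta}\le\frac{11}8.$$
Lemma 1(d) now yields $\gamma\mu\sqrt k\le\frac58+\frac{11}8+\frac12=\frac52$.

By Lemma 1(c), $\zeta$ is supported on $W$, so $\langle\nabla f(X),\zeta\rangle=\langle V-e,\zeta\rangle$. Smoothness and Lemma 1(e) give
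$$f(X^+)\le f(X)+\langle V-e,\zeta\rangle+\tfrac{L+G}2\|\zeta\|^2,\qquad\mu\|X^+\|_1\le\mu\|Y\|_1+\tfrac32\sqrt r\Delta\|\zeta\|^2.$$
Add these inequalities, and use Lemma 1(b) together with $L+G+3\sqrt r\Delta\le1/\gamma$. This gives $F(X^+)-F(X)\le\|e\|\|\zeta\|-\|\zeta\|^2/(2\gamma)$. Young's inequality finishes the proof. ∎

## Appendix C. Proof of Theorem 1

Within epoch $j$, put $e_t=V_t-P_W\nabla f(X^t)$ and $E_j=\max_t\|e_t\|^2$. Set $E_j=0$ if the inner loop of that epoch is never run.

Conditionally on the past and on $W$, the sequence $e_t$, frozen when the epoch ends, is a martingale with at most $rK$ nonzero entries. The estimate $V_t$ is computed only if $\sum_{i<t}\|\zeta_i\|^2\le\rho^2/q$. By Lemma 1(e) and the Cauchy–Schwarz inequality, this implies
$$\|X^t-X^0\|\le\rho.\tag{7}$$
By Assumption 1 and Doob's inequality, it also implies
$$\mathbb EE_j\le4rK\sigma^2\Big(\frac1s+\frac{\rho^2}{qb}\Big)\le v.$$

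Let $\mathcal E$ be the event that every screening satisfies the conclusions of Lemma 2 and that $\gamma q\sum_jE_j\le\tau$. A union bound and Markov's inequality give $\mathbb P(\mathcal E)\ge1-2/40$.

On $\mathcal E$, induction with Lemma 3 shows that all iterates satisfy $F\le F(X_0)+\tau$ and have at most $\max\{k_0,25/(4\gamma^2\mu^2)\}$ nonzero rows. Hence $|W|\le K$ throughout, and the algorithm does not abort. Summing the descent inequality over all steps gives
$$\sum\|\zeta_t\|^2\le4\gamma(\Delta+\tau)\le8\gamma\Delta.$$

Call an epoch *quiet* if its sum of $\|\zeta_t\|^2$ is at most $\rho^2/q$. On $\mathcal E$, at most $8\gamma\Delta q/\rho^2\le J/40$ epochs are not quiet. Also $\gamma qJ\ge1280\Delta/\epsilon^2$, so $v\le\epsilon^2/160$ and $\mathbb P(E_\nu>\epsilon^2/4)\le1/40$. Thus, with probability at least $9/10$, the event $\mathcal E$ holds, epoch $\nu$ is quiet, and $E_\nu\le\epsilon^2/4$.

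A quiet epoch has $q$ steps, so the output satisfies $\|\zeta_t\|\le\rho/q\le\gamma\epsilon/2$. By (7), Lemma 2(ii) and Lemma 1(b,c),
$$\|\zeta(X^t,\nabla f(X^t))\|=\|\zeta(X^t,P_W\nabla f(X^t))\|\le\|\zeta_t\|+\gamma\|e_t\|\le\gamma\epsilon.$$

Each epoch uses one screening and at most $s+2qb\le3s+2q$ further calls. The stated counts follow from $q=O(\rho/(\gamma\epsilon))$, $J=O(\Delta/(\rho\epsilon))$ and $1/v=O(\Delta/(\tau\epsilon^2))$. ∎

## Appendix D. Necessary Lemma for Proving Theorem 2

On a fixed sign pattern, minimizing $H_A$ is a trust-region problem, whose local minimizers were studied by Martínez (1994). We need a quantitative statement that is uniform in $A$ and allows the sign pattern to change.

**Lemma 4 (No flat valleys).** *Let $A$ be any symmetric $m\times m$ matrix, $0<\omega\le1$ and $0\le\eta\le\mu\omega^5/192$. On the unit sphere, every connected subset of $\{H_A\le\min H_A+\eta\}$ has diameter at most $3^{m+1}\omega$.*

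*Proof.* Write $H=H_A$ and $\alpha=\mu\omega^4/192$. We first use the device of Ekeland (1974). For $x$ in the sublevel set, let $\tilde x$ minimize $H(\cdot)+\alpha\|\cdot-x\|$ on the sphere. Then $\tilde x$ lies in the sublevel set, $\|\tilde x-x\|\le\eta/\alpha\le\omega$, and
$$H(u)\ge H(\tilde x)-\alpha\|u-\tilde x\|\quad\text{for all unit }u.\tag{8}$$

Suppose that two such points $\tilde x\ne\tilde y$ have the same sign pattern in $\{-1,0,1\}^m$. Write them as $c(\pm\theta)$, where $c(t)=u\cos t+w\sin t$, the vectors $u,w$ are orthonormal, and $0<\theta<\pi/4$. The sign pattern of $c(t)$ is constant on an open interval containing $[-\theta,\theta]$. On that interval,
$$\tfrac12\big(H(c(t))+H(c(-t))\big)=p(\cos t),\qquad p(\lambda)=b_0+b_2\lambda^2+\mu\|u\|_1\lambda,$$
for some constants $b_0,b_2$.

Put $\lambda=\cos\theta$. Applying (8) at both points gives $|p'(\lambda)|\sin\theta\le\alpha$. Direct expansion gives the identity
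$$2\lambda\big(p(1)-p(\lambda)\big)=p'(\lambda)(1-\lambda^2)-\mu\|u\|_1(1-\lambda)^2.$$
Now $p(1)=H(u)\ge\min H$, $p(\lambda)\le\min H+\eta$ and $\|u\|_1\ge1$. Hence
$$\mu(1-\lambda)^2\le\alpha+2\eta\le3\alpha.$$
Since $1-\lambda\ge\frac12\sin^2\theta=\frac18\|\tilde x-\tilde y\|^2$, we obtain $\|\tilde x-\tilde y\|\le\omega$.

Group the points $x$ by the sign pattern of $\tilde x$. This covers the sublevel set by at most $3^m$ sets of diameter at most $3\omega$. On a connected subset, the distances from any one of its points form an interval containing $0$. That interval is covered by $3^m$ sets of diameter at most $3\omega$, which proves the claim. ∎

## Appendix E. Proof of Theorem 2

By (3), $\mathbb E\|\widehat\Sigma_W(n)-\Sigma_{WW}\|^2\le K^2/n$. Markov's inequality shows that, with probability at least $1-3/40$, all of the following hold:

- every screening satisfies the conclusions of Lemma 2;
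- every $A$ is within $\eta/8$ of $\Sigma_{WW}$;
- $A'$ is within $a$ of $\Sigma_{WW}$.

We work on this event. We also use that a local minimizer $u$ of $H_A$ on $\mathbb S^W$ satisfies $\zeta(u,-2Au)=0$, with vectors extended by zero. Indeed, its first-order condition is Lemma 1(a) with $\zeta=0$.

Each accepted move decreases $F$ by at least $\eta/4$. By Lemma 1(d), (6) and $\Delta\ge4$, the new point has $k$ nonzero entries with
$$\mu\sqrt k\le2\|A\|_{\rm op}+2\Delta\le3\Delta\le1/\gamma.$$
So $|W|\le K$ throughout. By (6), at most $4\Delta/\eta<J$ moves are accepted. The loop therefore ends with a rejected move.

At that time, $H_A(x)\le\min_{\mathbb S^W}H_A+\eta/2$. Since $|H_A-H_{A'}|\le\eta/4$ on $\mathbb S^W$, it follows that $H_{A'}(x)\le\min_{\mathbb S^W}H_{A'}+\eta$. By Lemma 4, the output $\hat x$ satisfies $\|\hat x-x\|\le\rho$.

The sublevel set in the last step is compact and semialgebraic, so it has finitely many components, all compact. Hence $\hat x$ is a local minimizer of $H_{A'}$ on $\mathbb S^W$. Lemma 2(ii) and Lemma 1(b,c) give
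$$\|\zeta(\hat x,\nabla f(\hat x))\|=\|\zeta(\hat x,-2\Sigma_{WW}\hat x)-\zeta(\hat x,-2A'\hat x)\|\le2\gamma a\le\gamma\epsilon.$$
Moreover, $F(\hat x)\le F(x)+2a\le F(X_0)+\tau$.

The estimate $A'$ costs at most $160K^3\epsilon^{-2}+2560K^3\eta^{-2}+K$ calls. The loop costs $O(J^2K^3\eta^{-2}+J(1+\mu^{-2})\log(dJ))$ calls, and $J,K,\eta$ do not depend on $d$ or $\epsilon$. ∎

## Appendix F. Necessary Lemmas for Proving Theorem 3

The idea of hiding a long descent path goes back at least to Vavasis (1993). Our quadratic encoding of a graph is in the spirit of Motzkin and Straus (1965).

**The tree.** Let $\kappa$ be a sufficiently small absolute constant. Take $\tau\le\kappa/2$ and $\epsilon$ sufficiently small in terms of $\kappa$. In Appendices F and G, all implied constants are absolute. Put
$$\delta=20\epsilon,\qquad T=\Big\lfloor\min\Big\{\frac\kappa{2\delta},\frac{\log_2d}8\Big\}\Big\rfloor.$$
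Then $T\ge16$ and $2^{-T/2}\le\delta^3$.

Call the row indices $r+1,\dots,d$ *labels*. Identify the vertices of a complete binary tree $\mathcal T$ of depth $T$ with distinct labels, the root being $r+1$. Fix a leaf $z$ and set $a_u=\delta\,\mathrm{dist}(u,z)\in[0,\kappa]$. Let $N(u)$ be the set of neighbors of $u$, and $N[u]=N(u)\cup\{u\}$.

**The objective.** For a vector $y$ indexed by labels and for $u\in\mathcal T$, define
$$Q_u(y)=\Big(\sum_{v\in N[u]}y_v-\frac12\Big)^2+\sum_{\{v,v'\}\subset N(u)}y_vy_{v'}+\sum_{v\in N[u]}(a_v-1)y_v-1.$$
The middle sum is over pairs of distinct vertices. Set $Q_u=0$ for unused labels.

Fix a smooth function $\phi:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,\frac1{10}]$ and equals 1 on $[\frac15,\infty)$. Fix a smooth $\psi$ with $\psi(t)\ge\max\{t,\frac12\}$ everywhere and $\psi(t)=t$ for $t\ge1$. With $y=(X_{u1})_{u>r}$, define
$$w_u(y)=\frac{\phi(y_u)}{\psi(\sum_v\phi(y_v))},\qquad g=\sum_uw_uQ_u,\qquad f(X)=g(y)-\sum_{a=1}^rX_{aa}.$$
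A label $u$ is *active* if $y_u>1/10$. The columns of $X_0$ are $\frac{\sqrt3}2e_1+\frac12e_{r+1},e_2,\dots,e_r$, so $F(X_0)=-1+\delta T/2$.

**The oracle.** Write $Q_u=\langle\theta_u,\Phi\rangle$, where $\Phi(y)=(1,y,y\otimes y)$ and $\|\theta_u\|=O(1)$. Let $\pi=(\pi_u)_u$ be standard Gaussian, and set
$$f(X;\pi)=\sum_uw_u(y)\langle\theta_u+\pi_u,\Phi(y)\rangle-\sum_aX_{aa}.\tag{9}$$

On $\|y\|\le2$, at most 400 labels are active, and $\phi,\phi',\phi''$ vanish at all other coordinates. Hence $g$ and $\Psi=w\otimes\Phi$ have first and second derivatives of operator norm $O(1)$ there. The nonzero noise entries are $\langle\pi,\partial_u\Psi(y)\rangle$. Thus Assumption 1 holds for a suitable $C_0$, even on $2\mathcal B$.

**Lemma 5.** *Suppose that the columns of $Y$ have norms in $[1,1+\epsilon]$ and that $F(Y)\le-1+\kappa$. Let $y=(Y_{u1})_{u>r}$. Then:*

*(i) $y$ is within $\ell_1$ distance $O(\sqrt\kappa)$ of a nonnegative vector with sum $1/2$ supported on the endpoints of an edge of $\mathcal T$;*

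*(ii) the entries of $Y$ other than $y$ and the $Y_{aa}$ have total magnitude at most $\kappa$;*

*(iii) $Y_{11}\in[0.8,0.95]$, and $Y_{aa}=1+O(\kappa)$ for $a\ge2$.*

*Proof.* Put $F_u=1+Q_u+\|y\|_1$, and let $y^\pm$ be the positive and negative parts of $y$. Each $v\in N(u)$ occurs in at most two pairs, and its partners have total magnitude at most $\sqrt2(1+\epsilon)$. Since $2-\sqrt2(1+\epsilon)-\kappa\ge1/2$,
$$F_u\ge\Big(\sum_{v\in N[u]}y_v-\frac12\Big)^2+\sum_{\{v,v'\}\subset N(u)}y_v^+y_{v'}^++\frac12\sum_{v\in N[u]}y_v^-+\sum_{v\notin N[u]}|y_v|.\tag{10}$$
We also have
$$1+F(Y)=\Big(\|Y\|_1-\|y\|_1-\sum_aY_{aa}\Big)+\Big(1-\sum_{u\in\mathcal T}w_u\Big)(1+\|y\|_1)+\sum_{u\in\mathcal T}w_uF_u.$$
All three terms are nonnegative. The first gives (ii) and $Y_{aa}\ge-\kappa/2$.

The other two form a convex combination, so $F_u\le\kappa$ for some $u\in\mathcal T$. By (10), all but the largest of the numbers $y_v^+$ with $v\in N(u)$ are at most $\sqrt\kappa$. The remaining terms of (10) then give (i).

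In particular, $\frac18-O(\sqrt\kappa)\le\|y\|^2\le\frac14+O(\sqrt\kappa)$. The column norms now give (iii). ∎

**Lemma 6.** *Every $(\epsilon,\tau)$-solution $X$ has $X_{z1}>1/10$.*

*Proof.* Let $\xi=\zeta(X,\nabla f(X))$, $Y=X+\xi$ and $y=(Y_{u1})_{u>r}$. We have $\|\xi\|\le\gamma\epsilon\le\epsilon/\sqrt r$. Lemma 1(b) and $\gamma L\le1$ give $F(Y)\le F(X)\le-1+\kappa$. So Lemma 5 applies to both $X$ and $Y$.

*Step 1: removing the multiplier.* By Lemma 1(a),
$$D:=\nabla f(X)+\xi/\gamma+S=X\Lambda,\qquad\Lambda=X^\top D.$$
All entries of $D$ are $O(1)$. Since $S_{aa}=1$, we have $|D_{aa}|\le\epsilon$, and $|D_{ab}|\le1+\epsilon$ for all $a,b\le r$. For $a\ge2$, column $a$ of $X$ is within $\ell_1$ distance $O(\kappa)$ of $e_a$. Hence $|\Lambda_{ab}|=|\Lambda_{ba}|\le1+O(\kappa)$ for $a\ge2$.

Let $i$ be 1 or a label. Row $i$ of $X$ has $\ell_1$ norm at most $0.95+\kappa$. For $a\ge2$, it follows that
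$$|S_{ia}|\le\epsilon+(0.95+\kappa)(1+O(\kappa))<1.$$
Thus $Y_{ia}=0$, and so $\sum_{a\ge2}|X_{ia}|\le\sqrt r\|\xi\|\le\epsilon$. Consequently $|D_{i1}-X_{i1}\Lambda_{11}|\le2\epsilon$.

Taking $i=1$ gives $|\Lambda_{11}|\le4\epsilon$. Hence $|D_{j1}|\le6\epsilon$ for every label $j$. Moving the gradient from $X$ to $Y$ costs at most $L\gamma\epsilon\le\epsilon$, so
$$R_j:=\partial_jg(y)+S_{j1}\quad\text{satisfies}\quad|R_j|\le8\epsilon<\delta/2.\tag{11}$$

*Step 2: nonnegativity.* By Lemma 5(i), there is either one active label or two adjacent ones, and the largest coordinate of $y$ exceeds $1/5$. So the weights sum to 1 near $y$. For an active label $p$, put $c_p=2(\sum_{v\in N[p]}y_v-\frac12)=O(\sqrt\kappa)$. Then
$$1+\partial_jQ_p=\begin{cases}1,&j\notin N[p],\\ c_p+a_j+\sum_{k\in N(p)\setminus\{j\}}y_k,&j\in N(p),\\ c_p+a_p,&j=p.\end{cases}\tag{12}$$
For inactive $j$, we have $\partial_jg=\sum_pw_p\partial_jQ_p\le0$. If $y_j<0$, then $R_j\le-1$, contradicting (11). Thus $y\ge0$.

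*Step 3: two active labels are impossible.* Suppose that $u$ and $v$ are active. For any other label $j$, (12) gives $1+\partial_jQ_p\ge\frac1{10}-O(\sqrt\kappa)$ for $p=u,v$. By (11), $y_j=0$.

On the coordinate plane of $u$ and $v$, we have $g=Q_u=Q_v$ near $y$. Hence $R_u-R_v=a_u-a_v=\pm\delta$, contradicting (11).

*Step 4: the active label is $z$.* Let $u$ be the only active label. Then $\nabla g(y)=\nabla Q_u(y)$ and $R_u=c_u+a_u$. If a neighbor $j$ has $a_j=a_u+\delta$ and $y_j>0$, then $R_j\ge R_u+\delta$, which is impossible. So $y_j=0$ for all such neighbors.

If $u\ne z$, exactly one neighbor $j$ has $a_j=a_u-\delta$. For this neighbor, (12) and $S_{j1}\le1$ give $R_j\le R_u-\delta$, again contradicting (11). Hence $u=z$, and $X_{z1}\ge\frac15-\epsilon$. ∎

## Appendix G. Proof of Theorem 3

A *probe* of a label $u$ returns $\theta_u$ plus fresh standard Gaussian noise. By (9), an IFO call depends only on $\theta_u+\pi_u$ for its at most 100 active labels. Storing the answers handles reuse of samples. At the end, we also probe every active label of the output.

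By Lemma 6, a successful algorithm with budget $n_{\rm IFO}$ gives a procedure that makes at most $M=100(n_{\rm IFO}+1)$ probes and probes $z$ with probability at least $2/3$. It suffices to show $M=\Omega(T\delta^{-2})$ and $M=\Omega(T\log d)$. Both hold if $M>d^{1/4}$, so assume $M\le d^{1/4}$.

We use the chain rule for Kullback–Leibler divergence: replacing $\theta_u$ by $\theta_u^0$ contributes $\frac12\|\theta_u-\theta^0_u\|^2$ for each answered probe of $u$. Below, $c>0$ is a small absolute constant.

### G.1 Choosing the branch

Fix the labeling and draw $z$ uniformly from the leaves. Let $p_t$ be its ancestor at depth $t$, and let $\mathcal T_t$ be the subtree rooted at $p_t$. Put $n=\lfloor c\delta^{-2}\rfloor$.

For $t\le T/2$, consider the first $n$ probes in $\mathcal T_t$, or all of them if there are fewer. Call $t$ *bad* if one of these probes is $z$, or if at least $n/2$ of them lie in $\mathcal T_{t+8}$.

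Condition on $p_t$. Define a reference oracle by replacing each $a_v$ with
$$a_v^0=\delta\big(\mathrm{dist}(v,p_t)+T-t\big).$$
This oracle does not depend on $z$, and it agrees with the true one on all probes outside $\mathcal T_t$.

We have $|a_v-a_v^0|=2\delta\ell_v$, where $\ell_v$ is the number of edges shared by the paths from $p_t$ to $v$ and to $z$. Since $\mathbb P(\ell_v\ge k)\le2^{-k}$, we get $\mathbb E\ell_v^2\le3$. Hence $\mathbb E_z\|\theta_u-\theta_u^0\|^2\le48\delta^2$.

Stop the transcript after the $n$-th probe in $\mathcal T_t$. Under the reference law $P^0$, it is independent of $z$. Therefore $\mathbb E_z\mathrm{KL}(P^0\,\|\,P^z)\le24n\delta^2$, where $P^z$ is the true law. By Pinsker's inequality, the average total variation distance is at most $0.01$.

Under $P^0$, a union bound and Markov's inequality show that $t$ is bad with probability at most $n2^{-T/2}+2^{-7}\le0.02$. Under the true law, it is therefore bad with probability at most $0.03$.

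By Markov's inequality, with probability at least $0.94$, at least half of the depths $t=0,8,16,\ldots\le T/2$ are not bad. If $z$ is also probed, each such depth accounts for more than $n/2$ probes in $\mathcal T_t\setminus\mathcal T_{t+8}$. These sets are disjoint, and the two events occur together with positive probability. Hence $M=\Omega(T\delta^{-2})$.

### G.2 Finding the next coordinates

Now fix the position of $z$ in the tree, and give the nonroot vertices uniformly random distinct labels. Put $n=\lfloor c\log d\rfloor$. For $t<T$, let $B_t$ be the event that a vertex deeper than $t$ is probed when at most $n$ probes of depth $t$ have been made.

Condition on the labels at depths at most $t$. Let the reference oracle use $\theta_u^0=0$ at depths at least $t$, and $\theta_u^0=\theta_u$ elsewhere. It does not depend on the deeper labels, so
$$P^0(B_t)\le\frac{M\,2^{T+1}}{d/2-2^{T+1}}\le d^{-1/2}.$$

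Stop the transcript just before answering the first probe deeper than $t$ or the $(n+1)$-st probe of depth $t$, whichever comes first. For the joint laws of the labels and this transcript, $\mathrm{KL}(P\,\|\,P^0)=O(n)$. Data processing gives
$$P(B_t)\le\frac{\mathrm{KL}(P\,\|\,P^0)+\log2}{\log(1/P^0(B_t))}\le0.03.$$

If $z$ is probed and $B_t$ fails, then more than $n$ probes have depth $t$. As in G.1, with positive probability this holds for at least half of the depths. Hence $M=\Omega(T\log d)$.

Since $T=\Omega(\min\{\epsilon^{-1},\log d\})$, the theorem follows. ∎

## Appendix H. Proof of Theorem 4

Let $v$ be a unit vector supported on $\{1,j\}$ with $v_1,v_j\ge0.7$. Let $Z\sim\mathcal N(0,(I+vv^\top)/4)$, which satisfies (3).

Let $x$ be an $(\epsilon,\tau)$-solution and $\xi=\zeta(x,\nabla f(x))$. Replacing $x$ by $-x$ if necessary, assume $t=v^\top x\ge0$. The condition $F(x)\le F(e_1)+\tau$ reads
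$$\mu\|x\|_1\le\tfrac14(t^2-v_1^2)+\mu+\tau.$$
Since $\|x\|_1\ge1$, it gives $t^2\ge0.45$. It also gives $\mu\|x\|_1\le t^2/4-0.1$.

By Lemma 1(a), there are $\lambda\in\mathbb R$ and $S\in\partial\|x+\xi\|_1$ with
$$\lambda x=\tfrac t2v-\mu S-\xi/\gamma.$$
Taking the inner product with $x$ yields $\lambda=t^2/2-\mu\langle S,x\rangle\in[0.2,0.75]$. Therefore $x_1,x_j\ge0.25$, while $|x_i|\le0.06$ for every other $i$. In particular $S_1=S_j=1$, so
$$\big|\lambda(x_1-x_j)-\tfrac t2(v_1-v_j)\big|\le2\epsilon.$$
Thus the magnitudes of the entries of $x$ determine $j$. If $v_1-v_j=\pm7\epsilon$, they also determine this sign.

The divergence between the sample distributions for $v$ and $v'$ is
$$\tfrac14\big(1-\langle v,v'\rangle^2\big)\le\tfrac14\min\{1,\|v-v'\|^2\}.$$
By Pinsker's inequality, identifying the sign takes $\Omega(\epsilon^{-2})$ samples. By Fano's inequality, identifying $j$ among $d-1$ candidates takes $\Omega(\log d)$ samples when $d$ is large. For bounded $d$, the first bound dominates. ∎
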